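\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amssymb}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of the Rate-Cost Bound in Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Atay, Chandrasekaran, and Kostina showed that the least expected bit rate
meeting an average control cost constraint exceeds the minimum directed
information per stage by at most a logarithmic term. We give a short,
self-contained proof, with a slightly smaller gap, under the same
assumptions: a finite horizon, standard Borel alphabets, and a nonnegative
measurable cost. The proof does not use the strong functional
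representation lemma or any other form of channel simulation. At each stage
the encoder picks the best action from a list of independent draws, and
one elementary inequality bounds the resulting rate and cost together.
\end{abstract}

\section{Introduction}

When a sensor reports to a controller over a digital link, better control
has to be paid for in bits. The \emph{rate-cost function} records the
price: it is the least expected number of bits per stage with which the
average control cost can be held to a given level. It plays the part that
the rate-distortion function plays in source coding, with two additional
difficulties. Every message must be sent without delay, and every decoded
action changes the law of the states that remain to be encoded.

Atay, Chandrasekaran, and Kostina~\cite{ACK} proved that directed
information determines the rate-cost function of a general system up to a
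logarithmic gap. Their proof takes a nearly optimal randomized policy and
simulates it exactly, stage by stage, by means of the strong functional
representation lemma (SFRL)~\cite{LiElGamal,LiLayered}. It then removes the
common randomness and entropy-codes the actions. The logarithmic term in
the bound is imported from the SFRL.

Exact simulation is more than the problem asks for, since the constraint
concerns a single expectation. In this paper, we let the encoder optimize
instead. It is offered a random list of actions and sends the index that
minimizes the logarithm of the index plus a cost-to-go. A direct
calculation shows that this rule does as well as the randomized policy, with
the logarithm of the index in the place of information.

\subsection{Information measures}

We follow the notation of~\cite{ACK}, so $[n]=\{1,\ldots,n\}$ and
$X_{[n]}=(X_1,\ldots,X_n)$. The symbols $\log$ and $\ln$ denote the binary
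and natural logarithms, and $\log^+k=\log\max\{k,1\}$.
Relative entropy is $\KL(P\|Q)=\EE_P[\log(dP/dQ)]$ if $P\ll Q$, and is
infinite otherwise. Conditional mutual information and directed
information~\cite{Massey} are
\begin{align}
    I(X;Y\mid Z)&=\EE\bigl[\KL(P_{Y|X,Z}\|P_{Y|Z})\bigr], \label{eq:cmi}\\
    I(X_{[n]}\to U_{[n]})&=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).
\end{align}

\subsection{System model and problem formulation} \label{subsec:model}

The model is that of~\cite{ACK}. States and actions take values in standard
Borel spaces $\mc X$ and $\mc U$. At stage $t\in[n]$, the system draws $X_t$
from a given kernel $P_{X_t|X_{[t-1]},U_{[t-1]}}$. The encoder then draws a
binary string $B_t$ from a kernel $P_{B_t|X_{[t]},B_{[t-1]}}$, using a
prefix-free codebook that may depend on $B_{[t-1]}$. Finally, the controller
draws $U_t$ from a kernel $P_{U_t|B_{[t]},U_{[t-1]}}$. The encoder and
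controller kernels form an \emph{encoding-and-control policy}; the two
terminals share no randomness.

Given a measurable $c\colon\mc X\times\mc U\to[0,\infty)$, write
\begin{equation}
    J=\sum_{t=1}^n c(X_t,U_t)
\end{equation}
for the total cost. With $\ell$ denoting string length, the rate-cost
function is
\begin{equation}
    R_n(D)=\inf\Bigl\{\frac1n\sum_{t=1}^n\EE[\ell(B_t)]
    \colon \EE[J]\le nD\Bigr\},
\end{equation}
where the infimum ranges over encoding-and-control policies.

Let $S_t=(X_{[t]},U_{[t-1]})$ be the history preceding the action $U_t$, and
let $S_{n+1}=(X_{[n]},U_{[n]})$ be the whole trajectory. A \emph{causal
policy} $\pi$ is a sequence of kernels $\pi_t=P_{U_t|S_t}$, subject to no
communication constraint. We write $\EE_\pi$ for expectation under $\pi$ and
$I(\pi)$ for the value of $I(X_{[n]}\to U_{[n]})$ under $\pi$, and set
\begin{equation}
    F_n(D)=\inf\Bigl\{\frac1n I(\pi)\colon \EE_\pi[J]\le nD\Bigr\}.
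\end{equation}

For a measurable function $\varphi$ of $S_{t+1}$ with values in
$[0,\infty]$, let $(T_t\varphi)(s,u)$ be the result of fixing
$(S_t,U_t)=(s,u)$ and integrating out $X_{t+1}$ against the system kernel.
At the last stage, $T_n\varphi=\varphi$. However the actions are causally
chosen,
\begin{equation} \label{eq:T}
    \EE[(T_t\varphi)(S_t,U_t)]=\EE[\varphi(S_{t+1})].
\end{equation}

\subsection{Contributions}

The main theorem of~\cite{ACK} states that, in this model,
\begin{equation} \label{eq:old}
    R_n(D)\le F_n(D)+\log\bigl(F_n(D)+3.4\bigr)+2+\frac1n .
\end{equation}
We prove~\eqref{eq:old} from first principles, with $1$ in place of $3.4$.
The proof covers every finite cost level, including the smallest
feasible one when it exists.

The SFRL is replaced by an inequality for i.i.d.\ random variables, whose
proof consists of one product bound and one integral. No Poisson process
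appears, and the achievability argument never estimates the entropy of the
actions or of the messages. One explicit code for the integers serves for
all stages and histories, so the countable-support arguments and
conditional Shannon codes of~\cite{ACK} are not needed. We keep the one-bit
time sharing of~\cite{LiElGamal,ACK}, but find the two codes by comparing
slopes, without a separation theorem or Carath\'eodory's theorem. Apart from
basic facts about probability kernels, we use only Jensen's inequality and
textbook properties of mutual information.

The method does not reproduce the joint law of a given policy, and we do not
obtain a new proof of the SFRL. Nor do we claim that our constants are
optimal.

\subsection{Related work}

\paragraph*{Functional representation lemmas}
Harsha et al.~\cite{Harsha} simulate a channel by sending an index into a
shared i.i.d.\ list. Li and El Gamal~\cite{LiElGamal} prove the SFRL with a
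Poisson process, and deduce a one-shot lossy coding theorem by time sharing
between two codebooks. The constant in~\eqref{eq:old} comes from Li's
analysis by discrete layered entropy~\cite{LiLayered}. Newer analyses use
rejection sampling for bounded density ratios~\cite{Hill} and the Poisson
construction in general~\cite{LiOptimal,Flamich}. The argument
of~\cite{LiOptimal} combines the Mecke equation, a maximum-entropy estimate,
and an interval-arithmetic check of the explicit constants. Inserted into
the proof of~\cite{ACK}, it gives the gap $\log(F_n(D)+4)+1.24+1/n$, which is
smaller than ours once $F_n(D)$ exceeds about $3.3$ bits.

\paragraph*{Variable-length and sequential source coding}
Sending the position of the first acceptable entry of an infinite random
codebook is a classical device; see, e.g.,~\cite{KZ,KPV}. Choosing the entry
that minimizes length plus weighted distortion is the rule of
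entropy-constrained quantization~\cite{CLG} and of fixed-slope
coding~\cite{YZB}. Random tree codes for sources go back to
Jelinek~\cite{Jelinek}. Our integer code is an Elias-type code~\cite{Elias}
whose header is a Golomb code~\cite{Golomb}. The recent sequential coding
theorem of Stavrou and He~\cite{StavrouHe}, like~\cite{ACK}, applies a
functional representation at each stage.

\paragraph*{Rate-limited and information-regularized control}
The directed-information converse was proved for linear quadratic Gaussian
control in~\cite{TEM} and for general systems in~\cite{ACK}. The backward
recursion below is the soft Bellman recursion of control with a
relative-entropy penalty~\cite{Todorov,TSS}. Mixing two policies to meet one
constraint is standard for constrained Markov decision
processes~\cite{Altman}. What we add is the first inequality of
Lemma~\ref{lem:list}, which turns the soft Bellman recursion into a code.
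With an additive constant, that inequality follows from the index bounds
for exact samplers~\cite{Harsha,LiElGamal}. We are not aware of an earlier
statement without the constant, or of the direct proof given here.

\section{Nonasymptotic Rate-Cost Bounds} \label{sec:results}

\subsection{Converse and achievability bounds}

All statements refer to the model of Section~\ref{subsec:model}. We begin by
recalling the converse, for completeness.

\begin{proposition}[Converse~\cite{TEM,ACK}] \label{prop:conv}
    For all $n\ge1$ and $D\ge0$, we have $R_n(D)\ge F_n(D)$.
\end{proposition}
The known proof is reproduced in Section~\ref{subsec:proof-conv}.

Achievability rests on the following lemma. Its second inequality is the
easy half of the Gibbs variational principle.

\begin{lemma}[Best entry of a random list] \label{lem:list}
    Let $Y_0,Y_1,\ldots$ be i.i.d.\ with law $Q$ on $\mc U$, and let
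    $f\colon\mc U\to[0,\infty]$ be measurable. For every law $P$ on $\mc U$,
    \begin{align}
        \EE\Bigl[\min_{k\ge0}\bigl\{\log^+k+f(Y_k)\bigr\}\Bigr]
        &\le-\log\EE_Q\bigl[2^{-f}\bigr] \label{eq:list}\\
        &\le\KL(P\|Q)+\EE_P[f]. \label{eq:gibbs}
    \end{align}
\end{lemma}
The minimum is attained because $f\ge0$ and $\log^+k\to\infty$. The lemma is
proved in Section~\ref{subsec:proof-list}.

To use the lemma in closed loop, we arrange the lists in a tree. A
\emph{tree code} $\tau$ consists of an action $y(k_{[t]})\in\mc U$ for each
string $k_{[t]}$ of $t\in[n]$ nonnegative integers, together with measurable
maps $e_t$. It operates by
\begin{equation}
    K_t=e_t(X_{[t]},K_{[t-1]}),\qquad U_t=y(K_{[t]}).
\end{equation}
We write $\EE_\tau$ for expectation under $\tau$, and measure the size of the
indices by
\begin{equation}
    L(\tau)=\sum_{t=1}^n\EE_\tau[\log^+K_t].
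\end{equation}

\begin{proposition}[Penalized achievability] \label{prop:tree}
    Let $\pi$ be a causal policy, and let $C$ be a measurable function of
    the trajectory with values in $[0,\infty]$. Some tree code $\tau$
    satisfies
    \begin{equation} \label{eq:tree}
        L(\tau)+\EE_\tau[C]\le I(\pi)+\EE_\pi[C].
    \end{equation}
\end{proposition}
The proof appears in Section~\ref{subsec:proof-tree}. There is no gap
in~\eqref{eq:tree}. The gap in the next theorem arises only from writing the
indices in a prefix-free code and from one time-sharing bit.

\begin{theorem}[Achievability] \label{thm:main}
    Let the alphabets be standard Borel and the stage cost nonnegative and
    measurable. For all $n\ge1$ and $0\le D<\infty$,
    \begin{equation} \label{eq:main}
        R_n(D)\le F_n(D)+\log\bigl(F_n(D)+1\bigr)+2+\frac1n .
    \end{equation}
\end{theorem}
Section~\ref{subsec:proof-main} contains the proof. In
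particular,~\eqref{eq:old} holds.

\subsection{Connection to stability}

The horizon-independent bound of~\cite[Prop.~2]{ACK} inherits the new
constant. For a system defined at all times, suppose that
$F_{\mathrm{stab}}=\inf_{0\le D<\infty}\limsup_n F_n(D)$ is finite, and let
$R>F_{\mathrm{stab}}+\log(F_{\mathrm{stab}}+1)+2$. By continuity and
monotonicity, there is a finite $D$ for which the right side
of~\eqref{eq:main} is below $R$ for all large $n$. For each such $n$, some
horizon-$n$ encoding-and-control policy has rate at most $R$ and average cost
at most $D$.

\section{Special Cases and Examples}

\subsection{One-shot source coding}

For $n=1$, the cost $c$ is a distortion measure and $F_1$ is the
rate-distortion function. With $C=\lambda c$, the construction behind
Proposition~\ref{prop:tree} draws reproductions $Y_0,Y_1,\ldots$ from the
output law of a test channel, and encodes $x$ by a minimizer of
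$\log^+k+\lambda c(x,Y_k)$. Proposition~\ref{prop:tree} is then
Lemma~\ref{lem:list} averaged over $x$. The encoder never evaluates the test
channel. For $n>1$, the distortion is replaced by a cost-to-go, and the list
depends on the past.

\subsection{The role of the index zero}

In~\eqref{eq:list}, both $k=0$ and $k=1$ are free of charge, and the
inequality fails if the first of them is dropped. For example, let $f(Y_k)$
be uniform on $\{0,1\}$. The right side of~\eqref{eq:list} is
$\log(4/3)\approx0.415$. The minimum over $k\ge1$ equals $f(Y_1)$ and has
mean $1/2$, whereas the minimum over $k\ge0$ has mean $1/4$. In the proof, the
extra entry supplies the factor that makes the integrand a logarithmic
derivative.

\section{Proofs} \label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:conv}} \label{subsec:proof-conv}

An encoding-and-control policy induces a causal policy $\pi$ with the same
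trajectory law. Given $(B_{[t]},U_{[t-1]})$, the action $U_t$ is independent
of $X_{[t]}$. Data processing and the chain rule therefore give
\begin{align*}
    I(\pi)&\le\sum_{t=1}^n I(B_{[t]};U_t\mid U_{[t-1]})
    \le I(B_{[n]};U_{[n]})\\
    &\le\sum_{t=1}^n H(B_t\mid B_{[t-1]})\le\sum_{t=1}^n\EE[\ell(B_t)],
\end{align*}
the last step because the codebooks are prefix-free. If $\EE[J]\le nD$, then
$I(\pi)\ge nF_n(D)$, and the claim follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:list}} \label{subsec:proof-list}

Put $W_k=2^{-f(Y_k)}\in[0,1]$, $W=W_0$, and
\begin{equation*}
    M=\max\{W_0,\,W_1,\,W_2/2,\,W_3/3,\,\ldots\}.
\end{equation*}
Inequality~\eqref{eq:list} says that $\EE[-\ln M]\le-\ln\EE[W]$, so we may
assume $\EE[W]>0$. For $z\in[0,1]$, let
\begin{equation*}
    \psi(z)=\EE[\max\{W,z\}]=\EE[W]+\int_0^z\PP(W\le w)\,dw .
\end{equation*}
This function is positive and Lipschitz, with $\psi(0)=\EE[W]$, $\psi(1)=1$,
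and $\psi'(z)=\PP(W\le z)$ almost everywhere.

Fix $z\in(0,1]$ and put $p_k=\PP(W>kz)$. Counting the integers $k\ge1$ below
$W/z$ gives
\begin{equation*}
    1+\sum_{k\ge1}p_k=\EE\bigl[\max\{1,\lceil W/z\rceil\}\bigr]
    \ge\frac{\psi(z)}{z}.
\end{equation*}
Since $\prod_k(1-p_k)\le e^{-\sum_k p_k}\le(1+\sum_k p_k)^{-1}$, independence
yields
\begin{equation*}
    \PP(M\le z)=\PP(W\le z)\prod_{k\ge1}(1-p_k)
    \le\PP(W\le z)\,\frac{z}{\psi(z)} .
\end{equation*}
Hence
\begin{equation*}
    \EE[-\ln M]=\int_0^1\frac{\PP(M\le z)}{z}\,dz
    \le\int_0^1\frac{\psi'(z)}{\psi(z)}\,dz=-\ln\EE[W].
\end{equation*}

For~\eqref{eq:gibbs}, assume that its right side is finite and let
$\rho=dP/dQ$. By Jensen's inequality,
$\EE_Q[2^{-f}]\ge\EE_P[2^{-f-\log\rho}]\ge2^{-\EE_P[f]-\KL(P\|Q)}$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tree}} \label{subsec:proof-tree}

Let $Q_t(\cdot\mid u_{[t-1]})$ be a regular conditional law of $U_t$ given
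$U_{[t-1]}$ under $\pi$. Starting from $V_{n+1}=C$, define, for
$t=n,\ldots,1$ and $s=(x_{[t]},u_{[t-1]})$,
\begin{equation} \label{eq:bellman}
    \begin{aligned}
        G_t&=T_tV_{t+1},\\
        V_t(s)&=-\log\int 2^{-G_t(s,u)}\,Q_t(du\mid u_{[t-1]}).
    \end{aligned}
\end{equation}
These functions are measurable, are defined at every history, and take
values in $[0,\infty]$. The number $\EE[V_1(X_1)]$ does not depend on how the
actions are chosen. We place it between the two sides of~\eqref{eq:tree}.

\smallskip
\emph{The policy.}
Apply~\eqref{eq:gibbs} with $f=G_t(s,\cdot)$,
$Q=Q_t(\cdot\mid u_{[t-1]})$, and $P=\pi_t(\cdot\mid s)$, and average over
$S_t$ under $\pi$. By~\eqref{eq:cmi} and~\eqref{eq:T},
\begin{equation*}
    \EE_\pi[V_t(S_t)]\le I(X_{[t]};U_t\mid U_{[t-1]})
    +\EE_\pi[V_{t+1}(S_{t+1})].
\end{equation*}
Chaining these inequalities gives
\begin{equation} \label{eq:upper}
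    \EE[V_1(X_1)]\le I(\pi)+\EE_\pi[C].
\end{equation}

\emph{The code.}
Draw a tree of actions level by level. Given the first $t-1$ levels, the
children $Y(k_{[t-1]},k)$, $k\ge0$, of the node $k_{[t-1]}$ are i.i.d.\ with
law $Q_t(\cdot\mid u_{[t-1]})$, where $u_i=Y(k_{[i]})$; different nodes draw
their children independently. Run the system with $U_t=Y(K_{[t]})$, where
$K_t$ is the smallest minimizer of
\begin{equation} \label{eq:rule}
    k\mapsto\log^+k+G_t\bigl(S_t,Y(K_{[t-1]},k)\bigr).
\end{equation}
This rule is jointly measurable in the tree and the history, and each
realization of the tree defines a tree code.

The pair $(S_t,K_{[t-1]})$ is generated using only the first $t-1$ levels.
Conditionally on this pair, the candidates in~\eqref{eq:rule} are therefore
i.i.d.\ with law $Q_t(\cdot\mid U_{[t-1]})$. By~\eqref{eq:list}
and~\eqref{eq:T}, with expectations over both the tree and the system,
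\begin{equation*}
    \EE[\log^+K_t]+\EE[V_{t+1}(S_{t+1})]\le\EE[V_t(S_t)].
\end{equation*}
Chaining again gives
\begin{equation} \label{eq:lower}
    \sum_{t=1}^n\EE[\log^+K_t]+\EE[C]\le\EE[V_1(X_1)].
\end{equation}
Neither chain involves a subtraction, so infinite values cause no
difficulty. The left side of~\eqref{eq:lower} is the average of
$L(\tau)+\EE_\tau[C]$ over the random tree. Some realization does no worse
than the average, and by~\eqref{eq:upper} it satisfies~\eqref{eq:tree}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}} \label{subsec:proof-main}

There is nothing to prove if $F_n(D)=\infty$. Otherwise, fix a finite
$m>F_n(D)$ and a causal policy $\pi$ with
\begin{equation}
    I(\pi)<nm,\qquad \EE_\pi[J]\le nD .
\end{equation}
In Steps~1 and~2 we find a mixture of at most two tree codes for which, on
average,
\begin{equation} \label{eq:goal}
    L(\tau)\le nm,\qquad \EE_\tau[J]\le nD .
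\end{equation}
In these two steps we may assume that no single tree code
satisfies~\eqref{eq:goal}. Step~3 converts the indices into bits.

\smallskip
\emph{Step 1: A policy with cost to spare.}
We claim that some causal policy $\pi'$ has
\begin{equation} \label{eq:slack}
    I(\pi')<\infty,\qquad \EE_{\pi'}[J]<nD .
\end{equation}
(This is immediate if $F_n$ is finite at some level below $D$. The argument
here also covers the endpoint.)

Define the expected total cost under $\pi$ from each history by
$v_{n+1}=J$, $g_t=T_tv_{t+1}$, and $v_t(s)=\int g_t(s,u)\,\pi_t(du\mid s)$.
Call the action $U_t$ \emph{bad} if $g_t(S_t,U_t)>v_t(S_t)$.

Suppose that $\pi$ almost surely takes no bad action. Apply
Proposition~\ref{prop:tree} with $C=\infty$ on trajectories containing a bad
action and $C=0$ elsewhere. The resulting code has $L(\tau)<nm$ and almost
surely takes no bad action. By~\eqref{eq:T}, $\EE_\tau[v_t(S_t)]$ is then
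nonincreasing in $t$, so $\EE_\tau[J]\le\EE[v_1(X_1)]=\EE_\pi[J]$. Thus $\tau$
satisfies~\eqref{eq:goal}, contrary to our assumption.

Hence, at some stage $t$, the policy $\pi$ takes a bad action with positive
probability. Let $\pi'$ act as $\pi$, except that at this stage it replaces a
bad draw by one fresh draw from $\pi_t(\cdot\mid S_t)$. Since $\EE_\pi[J]$ is
finite,
\begin{align*}
    \EE_{\pi'}[J]&=\EE_\pi\bigl[\min\{g_t(S_t,U_t),v_t(S_t)\}\bigr]\\
    &<\EE_\pi[g_t(S_t,U_t)]=\EE_\pi[J]\le nD .
\end{align*}
Moreover $\pi'_t\le2\pi_t$, so the trajectory law of $\pi'$ has a density
$\rho\le2$ with respect to that of $\pi$. Under $\pi$, let a bit $A$ equal $1$
with probability $\rho/2$ given the trajectory. Then $\PP(A=1)=1/2$, and given
$A=1$ the trajectory follows $\pi'$. Conditioning on a bit raises a
conditional mutual information by at most $1$, so
\begin{equation*}
    \tfrac12 I(\pi')\le\sum_{i=1}^n I(X_{[i]};U_i\mid U_{[i-1]},A)
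    \le I(\pi)+n .
\end{equation*}
This proves~\eqref{eq:slack}.

\smallskip
\emph{Step 2: Two tree codes.}
To each tree code for which both numbers are finite, attach the pair
\begin{equation*}
    (a,d)=\bigl(L(\tau)-nm,\ \EE_\tau[J]-nD\bigr).
\end{equation*}
By assumption, $d\le0$ implies $a>0$. By~\eqref{eq:slack}, we can choose
$\mu>0$ with $I(\pi')+\mu\EE_{\pi'}[J]<\mu nD$.
Proposition~\ref{prop:tree}, applied to $\pi'$ and $C=\mu J$, then gives a
pair with $d<0$. Consequently,
\begin{equation*}
    \lambda=\inf\bigl\{a/|d|\colon (a,d)\text{ is a pair with }d<0\bigr\}
\end{equation*}
lies in $[0,\infty)$, and every pair with $d\le0$ has $a+\lambda d\ge0$.

Choose $\delta>0$ with $I(\pi)+\delta nD<nm$. Proposition~\ref{prop:tree},
applied to $\pi$ and $C=(\lambda+\delta)J$, gives a code $\tau_1$ with
\begin{equation*}
    L(\tau_1)+(\lambda+\delta)\EE_{\tau_1}[J]<nm+\lambda nD .
\end{equation*}
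Its pair is finite and satisfies $a_1+\lambda d_1<0$. Therefore $d_1>0$ and
$\lambda<-a_1/d_1$. By the definition of $\lambda$, some code $\tau_0$ has
$d_0<0$ and $a_0/|d_0|<-a_1/d_1$. Thus
\begin{equation*}
    d_1a_0+|d_0|a_1<0,\qquad d_1d_0+|d_0|d_1=0 .
\end{equation*}
Using $\tau_0$ and $\tau_1$ with probabilities proportional to $d_1$ and
$|d_0|$, respectively, achieves~\eqref{eq:goal} on average.

\smallskip
\emph{Step 3: Prefix-free coding of the indices.}
Let $b=\lfloor\log(m+1)\rfloor$. To encode $k\ge0$, let $j\le\log^+k+1$ be its
number of binary digits, with $j=0$ for $k=0$. Write $\lfloor j/2^b\rfloor$
ones and a zero, then $j\bmod2^b$ in $b$ bits, and then the digits of $k$
after its leading one (none if $k\le1$). The first two fields are
self-delimiting and determine $j$, so the code is prefix-free. The codeword
of $k$ has length at most
\begin{equation} \label{eq:length}
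    \log^+k+2^{-b}(\log^+k+1)+b+1 .
\end{equation}

The encoder privately draws a tree code from the mixture and announces it by
one bit at the start of $B_1$. At each stage it sends the codeword of $K_t$,
and the controller applies $y(K_{[t]})$. After the first stage, the past
messages determine both the chosen code and the past indices, so this is an
encoding-and-control policy. By~\eqref{eq:goal} and~\eqref{eq:length}, its
average cost is at most $D$ and its rate is at most
\begin{equation*}
    m+x+b+1+\frac1n,\qquad x=2^{-b}(m+1)\in[1,2).
\end{equation*}
Concavity of the logarithm gives $x\le1+\log x$ on $[1,2]$, so
$x+b\le1+\log(m+1)$. Hence
\begin{equation*}
    R_n(D)\le m+\log(m+1)+2+\frac1n ,
\end{equation*}
and letting $m\downarrow F_n(D)$ proves~\eqref{eq:main}. \hfill$\square$

\section{Conclusion}

We proved the finite-horizon achievability bound of~\cite{ACK} without
simulating a channel. An encoder that picks the best entry of a random list
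attains the soft Bellman value, and that value is at most the directed
information plus the cost of the policy from which the lists are drawn. The
logarithmic gap enters only when the indices are made prefix-free.

Our lists are infinite, and the recursion~\eqref{eq:bellman} runs over full
histories, so the result is an existence statement. It would be useful to
know for which systems finite lists and an approximate cost-to-go retain a
comparable guarantee.

\end{document}
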